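# Graph Structures Can Explain Away Covariates in Bayesian Multivariate Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjusted Gaussian graphical models select predictors and an error graph from one posterior distribution. With a fixed number of responses, the predictors are selected consistently whichever graph is used. We show that, with many responses, the learned graph can take the place of a true predictor. For $n$ samples, $q\ge\sqrt{mn\log n}$ responses and a mean of rank $m$, the log Bayes factor against the null model is at most of order $q\sqrt{mn\log n}$. For a rank one mean and independent errors we find its exact asymptotics. These give a sharp threshold for the number of knots and, when the mean is not exactly a spline, a sharp signal strength *above* which a covariate is discarded. We describe the graph that replaces the covariate and show that it can trap the collapsed Gibbs sampler for an exponentially long time.

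**Keywords:** Bayes factor; Decomposable graph; Hub node; Hyper-inverse Wishart prior; Variable selection inconsistency; Zellner's $g$-prior.

## 1 Introduction

A covariate that acts on many responses makes them dependent. A model with both a regression and a graph can therefore describe such data in two ways: it can include the covariate, or it can add edges. The choice matters in genomic studies, where selected covariates are read as drivers of a network and nodes of high degree as its hubs.

Niu et al. (2020) combine spline regression, a matrix $g$-prior and a hyper-inverse Wishart (HIW) prior on decomposable graphs, extending Bhadra and Mallick (2013). Their simulations show that a wrong mean produces many false edges. Their Lemma 4.8 shows that, for a fixed number $q$ of responses, a wrong graph does not spoil variable selection. This suggests that errors pass from the mean to the graph but not back. We ask whether that remains true as $q$ grows. Can the false edges created by omitting a covariate make the posterior prefer to omit it?

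They can, and we determine when. Suppose the responses share one regression function, and a model with $r$ basis functions leaves a mean square $a>0$ of it unexplained. After summing over all decomposable graphs, the posterior compares such models through the criterion
$$n\log a-\frac{qL}{a}+qr\log(1+g),$$
where $L$ is explicit and of order $\log n$. Amplifying the signal leaves differences in the first term unchanged and shrinks differences in the second. A stronger signal thus gives less evidence for the covariate.

The closest earlier results concern an unrestricted covariance matrix with $q<n$. Yanagihara et al. (2015) and Bai et al. (2018) show that BIC can underfit in that setting, because an omitted signal enters only through a log determinant. This is the first term of our criterion. The second term arises from learning the graph. For joint Bayesian models in high dimensions, Samanta et al. (2022) and Cao and Lee (2025) prove consistency of two-step procedures, which ignore the graph while selecting covariates. Niu et al. (2021) prove graph selection consistency without covariates for $q=O(n^\alpha)$, $\alpha<1/3$.

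It is well known that hidden variables create edges (Chandrasekaran et al., 2012), and Ghosh et al. (2026) give a Bayesian threshold for the edge between one confounded pair. That estimated factors can absorb genuine effects is familiar in genetics (Fusi et al., 2012). We know of no earlier analysis of the competition between a covariate and the full graph posterior.

Section 2 recalls the model. Section 3 gives the results on variable and graph selection, Section 4 treats the sampler, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 The Model

### 2.1 Decomposable graphs and the hyper-inverse Wishart distribution

A graph $G$ on $q$ vertices is decomposable if it has a perfect ordering, in which the earlier neighbors $S_i$ of each vertex $i$ form a complete set (Lauritzen, 1996). Write $s_i=|S_i|$, $e=e(G)=\sum_i s_i$ for the number of edges, and $\mathrm{cl}(G)$ for the largest clique size. Unless stated otherwise, vertices are numbered clique by clique along a fixed junction tree of $G$.

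The graph is $h$-connected if deleting fewer than $h$ vertices never disconnects it or, equivalently, if all its separators have at least $h$ vertices. In that case, for $q>h$, the first $h+1$ vertices form a complete set and $s_i\ge h$ for $i>h$.

Fix $b\ge3$ and $d>0$, and put $\omega=2/(q-3)$. For a positive semidefinite matrix $A$, define
$$F_G(A)=\omega^{e(G)}\int|\Sigma|^{-n/2}\exp\{-\tfrac12\mathrm{tr}(\Sigma^{-1}A)\}\,\mathrm{HIW}_G(d\Sigma\mid b,dI_q),\qquad F=\sum_GF_G,$$
where the sum is over decomposable graphs. The functions $\Phi_G=-2\log F_G$ and $\Phi=-2\log F$ are concave, and increasing in the positive semidefinite order.

Let $\tilde A=dI_q+A$. The clique and separator formula for the integral gives, along any perfect ordering, $\Phi_G(A)=\sum_i\phi(i,S_i)$, where
$$\phi(i,S)=-2s\log(\omega d)-b\log d-n\log2+2\log\frac{\Gamma(\frac{b+s}2)}{\Gamma(\frac{b+n+s}2)}+\log|\tilde A_S|+(b+n+s)\log R_i.\tag{1}$$
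Here $s=|S|$ and $R_i=\tilde A_{ii\cdot S}$ is a Schur complement. It equals the minimum of $(\mathbf e_i-\theta)^T\tilde A(\mathbf e_i-\theta)$ over vectors $\theta$ supported on $S$, where $\mathbf e_i$ is the $i$th unit vector.

### 2.2 The Bayesian hierarchical model

Each of $p$ covariates has a spline basis with $k$ knots. A model $\gamma\in\{0,1\}^p$ with $p_\gamma$ covariates has a nonrandom basis matrix $U_\gamma$ of full column rank $r_\gamma=p_\gamma(k+1)$, with projection matrix $P_\gamma$. The hierarchy of Niu et al. (2020) is
$$Y\sim \mathrm{MN}(U_\gamma B,I_n,\Sigma),\qquad B\sim\mathrm{MN}\big(0,g(U_\gamma^TU_\gamma)^{-1},\Sigma\big),\qquad\Sigma\sim\mathrm{HIW}_G(b,dI_q),$$
with $\pi(\gamma)\propto p_\gamma!\,(p-p_\gamma)!$. Edges have prior probability $2/(q-1)$, so $\pi(G)\propto\omega^{e(G)}$ on decomposable graphs.

Put $A_\gamma=Y^T\{I_n-\frac g{1+g}P_\gamma\}Y$. Then $P(G\mid Y,\gamma)=F_G(A_\gamma)/F(A_\gamma)$, and the Bayes factor $\mathrm{BF}(\gamma';\gamma)=P(Y\mid\gamma')/P(Y\mid\gamma)$ satisfies
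$$2\log\mathrm{BF}(\gamma';\gamma)=\Phi(A_\gamma)-\Phi(A_{\gamma'})-q(r_{\gamma'}-r_\gamma)\log(1+g).\tag{2}$$

The data are generated as $Y=M+E$, where $E$ has independent $N_q(0,\Sigma^*)$ rows. The null model is written $0$. We abbreviate "with probability tending to one" to whp, and $c,C$ denote positive constants that may change from line to line.

## 3 Variable Selection Inconsistency

### 3.1 A general bound

**Condition 3.1.** The eigenvalues of $\Sigma^*$ lie in $[1/C,C]$, and $\Sigma^*$ is Markov with respect to a decomposable graph $G^*$ with at most $q\sqrt{n/\log n}$ edges. The entries of $M$ are bounded by $n^C$, its rank $m$ satisfies $1\le m\le n/(4\log n)$, and $\sqrt{mn\log n}\le q\le n^C$.

**Theorem 3.2.** *Under Condition 3.1 there is a constant $C_1$ such that, for any sequence of models $\gamma\ne0$, whp*
$$2\log\mathrm{BF}(\gamma;0)\le q\Big\{C_1\sqrt{mn\log n}-r_\gamma\log\frac{1+g}{C_1r_\gamma}\Big\}.$$

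*Proof.* See Appendix 1. ∎

Let $g\ge n$ and $\epsilon>0$. Since $\pi(\gamma)\le\pi(0)$, a model with $C_\epsilon\sqrt{mn/\log n}\le r_\gamma\le n^{1-\epsilon}$ has posterior probability tending to zero, for a large enough constant $C_\epsilon$. This holds even for the true model, with a signal growing like any power of $n$.

### 3.2 Sharp thresholds

For exact results we take independent errors, so that every selected edge is false.

**Condition 3.3.** We have $\log q/\log n\to\kappa\in(1/2,3/2)$, $g\ge n$ and $p(k+1)\le\sqrt n$.

**Condition 3.4.** We have $\Sigma^*=I_q$ and $M=\mu\beta^T$, where $\mu$ is nonrandom and $\|\mu\|^2\le Cn$. The loadings $\beta_i$ are i.i.d. and independent of $E$, with mean $\bar\beta$. Their support contains $1$ and lies in $[\beta_0,1]$ for some $\beta_0>0$.

**Condition 3.5.** The number $p(k+1)$ is bounded, and the loadings have an absolutely continuous density $\varrho$ on $\mathbb R$ with $\int\varrho'^2/\varrho<\infty$.

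Condition 3.4 mirrors each term of the simulation in Niu et al. (2020), where one function enters all responses with random coefficients. Condition 3.5 is needed only for the finer expansion below. A rescaled Beta$(3,3)$ density is an example.

Define
$$L_0=\log(q^2n^{3/2}),\qquad L_1=\log(q/\sqrt n),\qquad L=\big(\sqrt{L_0}-\sqrt{L_1}\big)^2.$$
Then $L\sim\zeta\log n$, where $\zeta=(\sqrt{2\kappa+3/2}-\sqrt{\kappa-1/2})^2$. In the proof, $L_0$ is the cost of an edge and $L_1$ is the gain from choosing its endpoint to fit the noise.

Let $a_\gamma=\|(I_n-P_\gamma)\mu\|^2/n$. We call $\gamma$ *adequate* if $a_\gamma=O(n^{-1/2})$, and *deficient* if $\liminf a_\gamma>0$.

**Theorem 3.6.** *Assume Conditions 3.3 and 3.4, and let $\gamma$ be deficient.*

*(i) If $\gamma'$ is adequate, then*
$$2\log\mathrm{BF}(\gamma';\gamma)=\{2\bar\beta+o_p(1)\}\,q\sqrt{nL}-q(r_{\gamma'}-r_\gamma)\log(1+g).$$

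*(ii) If $\gamma'$ is deficient and Condition 3.5 holds, then*
$$2\log\mathrm{BF}(\gamma';\gamma)=n\log\frac{a_\gamma}{a_{\gamma'}}+qL\Big(\frac1{a_{\gamma'}}-\frac1{a_\gamma}\Big)-q(r_{\gamma'}-r_\gamma)\log(1+g)+o_p(n+q\log n).$$

*Proof.* See Appendices 2 and 3. ∎

If the graph is instead held at the true empty graph, (1) shows that the gain in fit is $n\sum_i\log\{(1+a_\gamma\beta_i^2)/(1+a_{\gamma'}\beta_i^2)\}+o_p(nq)$. This is of order $nq$ whenever $a_\gamma-a_{\gamma'}\ge c$.

**Corollary 3.7 (number of knots).** *Assume Conditions 3.3 and 3.4 with $p=1$ and $g=n$. Let $\mu$ lie in the spline space, with $\liminf\|\mu\|^2/n>0$, and let $k\sqrt{\log n/n}\to\vartheta$. Then $P(\gamma=1\mid Y)$ tends in probability to $1$ if $\vartheta<2\bar\beta\sqrt\zeta$, and to $0$ if $\vartheta>2\bar\beta\sqrt\zeta$.*

*Proof.* By part (i), $2\log\mathrm{BF}(1;0)/(q\sqrt{n\log n})\to2\bar\beta\sqrt\zeta-\vartheta$. ∎

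The threshold does not involve the size of $\mu$. With the true graph known, the covariate would be selected for every $\vartheta$.

**Corollary 3.8 (strong signals are discarded).** *Assume Conditions 3.3–3.5 with $p=1$, $k$ fixed, $g=n$ and $q\log n/n\to\infty$. Let $\mu=\tau f$ for a fixed $\tau>0$, where $\|f\|^2/n\to v_0$ and $\|(I_n-P_1)f\|^2/n\to v_1\in(0,v_0)$. Put*
$$\tau_*^2=\frac{\zeta}{k+1}\Big(\frac1{v_1}-\frac1{v_0}\Big).$$
*Then $P(\gamma=1\mid Y)$ tends in probability to $1$ if $\tau<\tau_*$, and to $0$ if $\tau>\tau_*$.*

*Proof.* By part (ii), $2\log\mathrm{BF}(1;0)/(q\log n)\to(k+1)(\tau_*^2/\tau^2-1)$. ∎

For example, take $q=n$, an evenly spaced design on $(-1,1)$, $f(x)=x^3$ and a linear fit. Then $v_0=1/7$, $v_1=4/175$ and $\zeta=4-\sqrt7$, so $\tau_*\approx7.05$. The linear term explains 84% of the signal. Asymptotically it is selected at $\tau=1$ and discarded at $\tau=10$.

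### 3.3 The graph that replaces the covariate

**Theorem 3.9.** *Assume Conditions 3.3 and 3.4, with $\liminf\|\mu\|^2/n>0$. In probability, $P(G\mid Y,\gamma=0)$ concentrates on graphs that are $\lfloor c\sqrt{n/\log n}\rfloor$-connected and satisfy*
$$e(G)=\{\bar\beta+o(1)\}\,q\sqrt{n/L_0},\qquad\mathrm{cl}(G)=n^{\kappa/2+1/4+o(1)}.$$

*Proof.* See Appendices 2 and 3. ∎

The average degree is $n^{1/2+o(1)}$, while the vertices of the largest clique have polynomially larger degree. The posterior therefore reports hubs even when all loadings are equal and the responses are exchangeable.

## 4 The Stochastic Search Algorithm

The sampler of Niu et al. (2020) changes at most one coordinate of $\gamma$ per iteration. Yang et al. (2016) showed that a consistent posterior can have a slowly mixing sampler when there are many covariates. Here two covariates and a correctly specified model suffice, however the graph is updated.

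**Theorem 4.1.** *Assume Conditions 3.3–3.5 with $p=2$, $k$ fixed, $g=n$ and $q\log n/n\to\infty$. Let $\mu=\tau f$ with $f$ in the span of $U_{(1,1)}$, and let $\|(I_n-P_\gamma)f\|^2/n\to v_\gamma>0$ for the other three models. Suppose the fixed number $\tau$ satisfies*
$$\tau^2>\frac\zeta{k+1}\max_{p_\gamma=1}\Big(\frac1{v_\gamma}-\frac1{v_0}\Big).$$
*Then $P\{\gamma=(1,1)\mid Y\}\to1$ in probability. Consider any Markov chain on $(\gamma,G)$ that preserves the posterior and changes at most one coordinate of $\gamma$ per step, started from the posterior conditioned on $\gamma=0$. Whp, for every $j$, its probability of leaving $\gamma=0$ within $j$ steps is at most $j\exp(-cq\log n)$.*

*Proof.* Theorem 3.6(i) gives consistency. Part (ii) gives, whp,
$$P(p_\gamma=1\mid Y)\le\exp(-cq\log n)\,P(\gamma=0\mid Y).$$
The initial law is bounded by the posterior divided by $P(\gamma=0\mid Y)$, and invariance preserves this bound at every step. To leave $\gamma=0$ the chain must visit $\{p_\gamma=1\}$. A union bound over the steps finishes the proof. ∎

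## 5 Further Discussion

Theorem 3.2 allows correlated errors and means of growing rank. The exact constants are proved only for independent errors, a rank one mean and $1/2<\kappa<3/2$. For larger $\kappa$ the relevant cliques may exceed the sample size, and our estimates do not apply.

In the simulation of Niu et al. (2020), the linear fit misses the covariate that enters through $e^x$, although this function is nearly linear on $(-1,1)$. If the responses are not centered, a fit without intercept has $a_0/a_1\approx1.29$. With $n=g=700$ and $q=40$, the first term in Theorem 3.6(ii) is about $177$, against a penalty of about $262$. That simulation lies outside our conditions, so this is only a possible explanation.

## Appendix 1

We prove Theorem 3.2 by bounding $F(A_\gamma)$ from above and exhibiting one good graph for the null model. Two published facts are used.

- The singular values of an $l\times s$ standard Gaussian matrix, $s\le l$, lie within $\sqrt s+t$ of $\sqrt l$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001).
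- If $\Xi$ is $q\times m$ with orthonormal columns and $m\le K\le q$, then some set $H$ of $K$ rows has rank $m$ and $\mathrm{tr}\{(\Xi_H^T\Xi_H)^{-1}\}\le m(q-m+1)/(K-m+1)$ (Avron and Boutsidis, 2013).

If $q$ and the diagonal entries of $A$ are at most $n^C$, then (1), Stirling's formula and Hadamard's inequality give
$$\Phi_G(A)\le\sum_i\{n\log(R_i/n)+n\}+C(e+q)\log n.\tag{3}$$

**Lemma A.1.** *Let $Z$ have $n-\rho$ independent $N_q(0,\Sigma^*)$ rows, and put $p_*=|\Sigma^*|^{-(n-\rho)/2}\exp\{-\mathrm{tr}(\Sigma^{*-1}Z^TZ)/2\}$. For $e_0\ge0$,*
$$\mathbb E\sum_{e(G)\ge e_0}F_G(Z^TZ)/p_*\le2^{-e_0}\exp(Cq)\{(b+\rho)/d\}^{\rho q/2}.$$

*Proof.* A likelihood ratio has mean one, so $\mathbb E\{F_G(Z^TZ)/p_*\}$ is $\omega^e$ times the prior mean of $|\Sigma|^{-\rho/2}$. By (1) with $A=0$ and $\rho$ in place of $n$, that mean is
$$\prod_i\Big(\frac2d\Big)^{\rho/2}\frac{\Gamma(\frac{b+s_i+\rho}2)}{\Gamma(\frac{b+s_i}2)}\le\prod_i\Big(\frac{b+s_i+\rho}d\Big)^{\rho/2}\le2^e\Big(\frac{b+\rho}d\Big)^{\rho q/2}.$$
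Finally, $\sum_G(4\omega)^{e(G)}\le(1+4\omega)^{q^2/2}\le\exp(Cq)$. ∎

*Proof of Theorem 3.2.* Put $\Phi^*=n\log|\Sigma^*|+\mathrm{tr}(\Sigma^{*-1}E^TE)$. Let $V$ be the span of the columns of $U_\gamma$ and $M$, of dimension $\rho\le r_\gamma+m$. Let $Z$ hold the coordinates of $Y$ in an orthonormal basis of $V^\perp$. Then $A_\gamma\succeq Z^TZ$, and $\mathrm{tr}\{\Sigma^{*-1}(E^TE-Z^TZ)\}$ is $\chi^2_{\rho q}$. Lemma A.1 and Markov's inequality give, whp,
$$\Phi(A_\gamma)\ge\Phi^*-\rho q\log(C\rho)\ge\Phi^*-r_\gamma q\log(Cr_\gamma)-Cmq\log n.\tag{4}$$

Next let $\Xi$ be an orthonormal basis of the row space of $M$. Take $K=\lceil\sqrt{mn/\log n}\rceil\ge2m$ and choose $H$ as above. Form $G$ by adding to $G^*$ all edges that touch $H$. This graph has at most $2qK$ edges and a perfect ordering that starts with $H$.

Since $\Sigma^*$ is Markov for $G$, we have $\Sigma^{*-1}=\sum_i\ell_i\ell_i^T/\sigma_i^2$. Here $\mathbf e_i-\ell_i$ and $\sigma_i^2$ are the coefficients and residual variance in the population regression of $i$ on $S_i$. The vectors $E\ell_i/\sigma_i$ are independent and standard normal, and those with $i\notin H$ are independent of $E_H$.

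For $i\notin H$, let $\alpha_i=\Xi_H(\Xi_H^T\Xi_H)^{-1}\Xi^T\ell_i$, padded with zeros outside $H$. Then $M(\ell_i-\alpha_i)=0$, so for $A=Y^TY$,
$$R_i\le d\|\ell_i-\alpha_i\|^2+\|E\ell_i-E\alpha_i\|^2.$$
Moreover,
$$\sum_{i\notin H}\|\alpha_i\|^2/\sigma_i^2\le\mathrm{tr}\{(\Xi_H^T\Xi_H)^{-1}\Xi^T\Sigma^{*-1}\Xi\}\le Cmq/K.$$
Whp $\|E_H\|_{\rm op}^2\le Cn$, so $\sum_{i\notin H}\|E\alpha_i\|^2/\sigma_i^2\le Cnmq/K$. Given $E_H$, the cross term $\sum_{i\notin H}(E\ell_i)^TE\alpha_i/\sigma_i^2$ is centered normal with this last sum as its variance. Using $\log y+1\le y$, we obtain, whp,
$$\sum_{i\notin H}\{n\log(R_i/n)+n\}\le\sum_{i\notin H}\{n\log\sigma_i^2+\|E\ell_i\|^2/\sigma_i^2\}+Cnmq/K.$$

For the remaining vertices, $\prod_{i\in H}R_i=|\tilde A_H|$. Splitting $Y$ along the column space of $M$ bounds $\tilde A_H$ by $dI+E_H^TE_H$ plus a matrix of rank at most $m$ and norm at most $n^C$. Hence $\log|\tilde A_H|\le\log|dI+E_H^TE_H|+Cm\log n$. The matrix form of $\log y+1\le y$ now gives
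$$\sum_{i\in H}\{n\log(R_i/n)+n\}\le n\log|\Sigma_H^*|+\mathrm{tr}\{(\Sigma_H^*)^{-1}E_H^TE_H\}+Cmn\log n.$$

Adding the two bounds and using (3),
$$\Phi(A_0)\le\Phi^*+C(nmq/K+mn\log n+qK\log n)\le\Phi^*+Cq\sqrt{mn\log n}.$$
Combine this with (2) and (4), noting that $m\log n\le\sqrt{mn\log n}$. ∎

## Appendix 2

This appendix evaluates the sum over graphs under Conditions 3.3 and 3.4. We first exclude graphs with small separators and construct one good graph. We then show that all graphs together do no better, and that near equality determines the structure of a typical graph.

Let $V$ be the span of $\mu$ and all basis columns, with $\rho=\dim V\le\sqrt n+1$. Let $Z$ hold the coordinates of $Y$ in an orthonormal basis of $V^\perp$. It is standard Gaussian and independent of $(\beta,P_VE)$. With $G_0$ the empty graph, put
$$T=dI_q+Z^TZ,\qquad\Phi_0=\Phi_{G_0}(Z^TZ),\qquad A(a,u)=Z^TZ+na\,uu^T.$$
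Also put $\lambda=\sqrt{nL}$ and $h_0=\sqrt{n/\log n}$. Both $q\sqrt n$ and $n\log n$ are $o(q\lambda)$.

Call $(a,u)$ *regular* if $a$ is nonrandom and stays in a compact subset of $(0,\infty)$, $u$ is independent of $Z$, and $\|u-\beta\|_\infty\to0$ in probability. We condition on $u$ and use only the following facts, which hold whp. Its entries lie in $[\beta_0/2,1+o(1)]$ and have average $\bar\beta+o(1)$. For a given sequence $K=o(q)$, its $K$ largest entries are $1+o(1)$.

For $i\notin S$, define
$$\theta_i=T_S^{-1}T_{Si},\qquad Q_i=\theta_i^TT_S\theta_i,\qquad D_i=u_i-\theta_i^Tu_S,$$
$$W_i=nu_S^TT_S^{-1}u_S+1/a,\qquad J_i=nD_i^2/W_i.$$
When a graph is given, $S=S_i$. For $A=A(a,u)$, the rank one update formulas give
$$|\tilde A_S|=aW_i|T_S|,\qquad R_i=T_{ii}-Q_i+J_i,\qquad\tilde A_{ij\cdot S}=T_{ij\cdot S}+nD_iD_j/W_i.\tag{5}$$
If $W_i^+$ denotes $W_i$ computed from $S\cup\{i\}$, the first identity yields
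$$R_i/(T_{ii}-Q_i)=W_i^+/W_i.\tag{6}$$

Let $\mathcal G$ be the set of decomposable graphs with $e\le q\sqrt n\log^2n$. Their cliques have size at most $\bar K=2(q\sqrt n)^{1/2}\log n$, and $\bar K\le n^{1-c}$ because $\kappa<3/2$. Each $Q_i$ is at most the squared projection of $Z_i$ on the columns $Z_S$, which is $\chi^2_s$. The singular value bound and union bounds therefore show that whp, uniformly over $s=|S|\le\bar K$ and $i\notin S$,
$$\text{all eigenvalues of }T_{S\cup\{i\}}\text{ are }\{1+o(1)\}n,\qquad Q_i\le Cs\log n.\tag{7}$$

We work on this event. There $R_i\ge n/2$, and (7) and the Cauchy–Schwarz inequality give
$$c(s+1)\le W_i\le\{1+o(1)\}s+1/a,\qquad n(u_i-D_i)^2\le Q_iW_i,\qquad J_i\le\frac{Cn}{s+1}+2Q_i.\tag{8}$$
Put $\Delta_G=\Phi_G(A)-\Phi_0$. For $G\in\mathcal G$, (1), (5) and (7) give $\Delta_G=\sum_i\delta_i$, where, with $0\log0=0$,
$$\delta_i=s_i\log(q^2ns_i)+(b+n+s_i)\log\Big(1+\frac{J_i-Q_i}{T_{ii}}\Big)+O(s_i+\log n).\tag{9}$$
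This also holds for $A=Z^TZ$, with $J_i=0$.

In the lemmas below, $(a,u)$ is regular, $A=A(a,u)$ and $\Pi(G)=F_G(A)/F(A)$.

**Lemma A.2.** *There is $c_1>0$ such that, with $h=\lfloor c_1h_0\rfloor$, whp $\Pi(G\text{ is not }h\text{-connected})\le1/q$.*

*Proof.* Such a graph has two adjacent cliques in its junction tree whose intersection $S$ has size $s<h$. Choose $i$ in one and $j$ in the other, both outside $S$. Inserting $S\cup\{i,j\}$ between the two cliques shows that $G+ij$ is decomposable, as in Giudici and Green (1999). Let $\hat r$ be the partial correlation of $i$ and $j$ given $S$ in $\tilde A$. The clique factorization and (1) give
$$\Phi_{G+ij}(A)-\Phi_G(A)=\phi(j,S\cup\{i\})-\phi(j,S)\le C\log n-n\hat r^2.$$
The constants in this proof do not depend on $c_1\le1$.

By (7), applied to $S$ and to singletons,
$$|T_{ij\cdot S}|\le|T_{ij}|+\sqrt{Q_iQ_j}\le C\sqrt{n\log n}.$$
By (8), $W_i\le2h$, and $|D_i-u_i|$ and $|D_j-u_j|$ are at most $Cc_1$. For small $c_1$, (5) then gives $\tilde A_{ij\cdot S}\ge(c/c_1)\sqrt{n\log n}$. The diagonal of $\tilde A$ is $O(n)$, so $n\hat r^2\ge cc_1^{-2}\log n$.

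Choose $c_1$ so small that $F_{G+ij}(A)\ge q^3F_G(A)$. Each graph arises as $G+ij$ in at most $q^2$ ways, which proves the claim. ∎

The next construction uses a split graph, the type that dominates the count of all decomposable graphs (Bender et al., 1985).

**Lemma A.3.** *Whp some $G\in\mathcal G$ has $\Delta_G\le\{2\bar\beta+o(1)\}q\lambda$.*

*Proof.* Let $H$ index the $K=\lceil(q\sqrt n)^{1/2}/\log n\rceil$ largest entries of $u$. Make $H$ complete and number it first. By (6) and (9),
$$\sum_{i\in H}\delta_i\le CK^2\log n+2n\sum_{i\in H}\log(W_i^+/W_i).$$
The last sum telescopes to $O(\log n)$, so the right side is $o(q\lambda)$.

Fix $\epsilon\in(0,1)$. For $i\notin H$, the variables $Z_i^TZ_j/\|Z_i\|$, $j\in H$, are independent and standard normal. Since $K\ge\sqrt n\exp(L_1/2)/\log n$, the expected number above $(1-\epsilon)\sqrt{L_1}$ is at least $n^{1/2+c(\epsilon)}$ for some $c(\epsilon)>0$. By Chernoff's bound, whp every $i\notin H$ has at least $\sqrt n$ such indices. Join $i$ to $s_i=\lceil u_i\sqrt{n/L_0}\rceil$ of them.

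To bound $R_i$, use the vector $\theta$ whose entries on $S_i$ all equal $u_i/\sum_{j\in S_i}u_j$. It satisfies $(\mathbf e_i-\theta)^Tu=0$, and its entries sum to $u_i+o(1)$. Hence
$$R_i-T_{ii}\le u_i\sqrt{nL_0}-2(1-\epsilon)u_i\sqrt{nL_1}+o(\lambda).$$
Also $s_i\log(q^2ns_i)\le s_iL_0=u_i\sqrt{nL_0}+o(\lambda)$. Now (9) and $\log(1+y)\le y$ give $\delta_i\le2u_i\lambda+C\epsilon\lambda$. Sum over $i$ and let $\epsilon$ decrease to zero slowly. ∎

**Lemma A.4.** *For a nonrandom $K$ with $1\le K\le\bar K$, put*
$$X_G=\Big(1-\frac1{\log n}\Big)\sum_iQ_i-e\log\frac{K^2\log n}n-4q\sqrt n.$$
*Whp $\sum_{\mathrm{cl}(G)\le K}\exp(tX_G/2)\le1$ for all $t\ge1$.*

*Proof.* If $j$ is the last member of $S_i$, then $S_i\subseteq S_j\cup\{j\}$, a set of size at most $K$. Encode a graph by its ordering, these indices $j$ and these subsets. This gives
$$\sum_{\mathrm{cl}(G)\le K}z^{e(G)}\le q^{2q}(1+z)^{qK}\qquad(z>0).$$
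For fixed $G$, revealing the columns of $Z$ in order shows that $\sum_iQ_i$ is at most a $\chi^2_e$ variable. Thus $\mathbb E\exp(X_G/2)\le(\sqrt n/K)^e\exp(-2q\sqrt n)$. These expectations sum to at most $q^{2q}\exp(-q\sqrt n)\to0$. Markov's inequality proves the case $t=1$. On that event every $X_G\le0$, so the other cases follow. ∎

**Lemma A.5.** *We have*
$$\Phi(Z^TZ)=\Phi_0+o_p(q\lambda),\qquad\Phi(A)=\Phi_0+2\bar\beta q\lambda+o_p(q\lambda).$$
*There is a set $\mathcal T\subseteq\mathcal G$ of $h$-connected graphs, determined by $(Z,a,u)$, with $\Pi(\mathcal T)\to1$ in probability. Uniformly on $\mathcal T$, the estimates for $e(G)$ and $\mathrm{cl}(G)$ in Theorem 3.9 hold, and*
$$\sum_{i>h}J_i/W_i=\{1+o(1)\}qL.\tag{10}$$

*Proof.* By (3), $F_{G_0}(Z^TZ)\ge p_*\exp(-Cq\log n)$. Lemma A.1 and monotonicity give, whp,
$$\sum_{G\notin\mathcal G}\exp(-\Delta_G/2)\le\exp(-q\sqrt n\log n),$$
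both at $A$ and at $Z^TZ$. These graphs are therefore negligible.

Write $\varepsilon_G$ for any term that is $o(e\log n+q\lambda)$ uniformly on $\mathcal G$. Taking $K=\bar K$ in Lemma A.4 gives $X_G=\sum_iQ_i-L_1e+\varepsilon_G$. We also use the elementary bound $s\log(q^2ns)\ge sL_0-\sqrt n$.

At $Z^TZ$, (7) and (9) give
$$\Delta_G+X_G\ge(L_0-L_1)e-\varepsilon_G\ge-o(q\lambda).$$
Lemma A.4 then yields $\Phi(Z^TZ)\ge\Phi_0-o(q\lambda)$, while $\Phi(Z^TZ)\le\Phi_0$ is immediate.

Now consider $A$ and an $h$-connected $G\in\mathcal G$. For $i>h$ we have $J_i+Q_i\le C(\lambda+s_i\log n)=o(n)$, so the logarithm in (9) can be linearized. For $i\le h$ we first drop $J_i\ge0$. Hence
$$\Delta_G\ge\sum_{i>h}J_i-\sum_iQ_i+L_0e-\varepsilon_G.$$
Take $t=\sqrt{L_0/L_1}$. Then $t-1=\sqrt{L/L_1}$ and $L_0-tL_1=L+\sqrt{LL_1}$, so
$$\Delta_G+tX_G\ge\sum_{i>h}\Lambda_i-\varepsilon_G,\qquad\Lambda_i=J_i+Ls_i+\sqrt{L/L_1}\,(Q_i+L_1s_i).$$

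For $i>h$, (8) gives $W_i\le\{1+o(1)\}s_i$. Consequently, for both $z=W_i$ and $z=s_i$,
$$\{1+o(1)\}\Lambda_i\ge\Big\{\frac{nD_i^2}z+Lz\Big\}+\sqrt{\frac L{L_1}}\Big\{\frac{n(u_i-D_i)^2}z+L_1z\Big\}.\tag{11}$$

For $z=W_i$, the first term equals $2\lambda|D_i|+W_i(\sqrt{J_i/W_i}-\sqrt L)^2$, and the second is at least $2\lambda|u_i-D_i|$.

For $z=s_i$, use the Cauchy–Schwarz bound
$$D_i^2/\sqrt L+(u_i-D_i)^2/\sqrt{L_1}\ge u_i^2/\sqrt{L_0}.$$
It shows that the right side of (11) is at least $2\lambda u_i+\sqrt{LL_0}\,(s_i-s_i^*)^2/s_i$, where $s_i^*=u_i\sqrt{n/L_0}$.

Since $\sum_{i>h}\Lambda_i\le C(e\log n+q\lambda)$, we conclude that $\Delta_G+tX_G\ge2\bar\beta q\lambda+\Theta_G-\varepsilon_G$, where
$$\Theta_G=\max\Big\{\sum_{i>h}W_i\big(\sqrt{J_i/W_i}-\sqrt L\big)^2,\ \sqrt{LL_0}\sum_{i>h}\frac{(s_i-s_i^*)^2}{s_i}\Big\}.$$
The second entry is at least $ce\log n-Cq\lambda$, so $\varepsilon_G=o(\Theta_G+q\lambda)$. By Lemma A.4, every family $\mathcal E$ of $h$-connected graphs in $\mathcal G$ therefore satisfies
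$$\sum_{G\in\mathcal E}\exp(-\Delta_G/2)\le\exp\Big\{-\bar\beta q\lambda-\tfrac14\min_{G\in\mathcal E}\Theta_G+o(q\lambda)\Big\}.\tag{12}$$
Together with Lemmas A.2 and A.3, this proves the formula for $\Phi(A)$. It also shows that $\Pi$ concentrates on $h$-connected graphs in $\mathcal G$ with $\Theta_G=o(q\lambda)$.

For these graphs, $W_i\ge ch$ for $i>h$ gives $\sum_{i>h}(\sqrt{J_i/W_i}-\sqrt L)^2=o(qL)$, which implies (10). Also $e=O(qh_0)$, so Cauchy–Schwarz gives $\sum_{i>h}|s_i-s_i^*|=o(qh_0)$. The first $h$ vertices contribute at most $h^2=o(qh_0)$ edges, and the edge count follows.

Finally, fix a small $\epsilon>0$ and repeat the derivation of (12) for graphs with $\mathrm{cl}(G)\le K=n^{-\epsilon}\bar K$. This replaces $L_1$ by $L_1-2\epsilon\log n$, which increases $\lambda$ by a factor bounded away from one. By Lemma A.3 these graphs are negligible. Let $\epsilon$ decrease to zero slowly and take $\mathcal T$ to be the graphs that remain. ∎

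## Appendix 3

The terms in Theorem 3.6(ii) are smaller than the error in Lemma A.5. We obtain them by using (10) to compute an approximate gradient of $\Phi$ and then integrating. Put $N=n+q\log n$.

**Lemma A.6.** *For regular $(a,u)$ there are positive semidefinite matrices $\bar\Omega$ and $\Psi$, determined by $(Z,a,u)$, such that whp*
$$\Phi(A')\le\Phi(A)+\mathrm{tr}\{\bar\Omega(A'-A)\}+1\quad\text{for all }A'\succeq0,\tag{13}$$
$$na\,u^T\bar\Omega u=n+qL/a+o(N),\tag{14}$$
$$\bar\Omega\preceq CI_q+\Psi,\qquad\mathrm{tr}\,\Psi\le Cq/h_0.\tag{15}$$

*Proof.* Differentiating (1), the gradient of $\Phi_G$ at $A$ is
$$\Omega_G=\sum_i\Big\{\frac{b+n+s_i}{R_i}(\mathbf e_i-\hat\theta_i)(\mathbf e_i-\hat\theta_i)^T+\tilde A_{S_i}^{-1}\Big\},\qquad\hat\theta_i=\theta_i+\frac{nD_i}{W_i}T_{S_i}^{-1}u_{S_i},$$
with vectors and matrices padded by zeros. Let $\bar\Omega$ be its mean under $\Pi(\cdot\mid\mathcal T)$. Concavity of $\Phi_G$ and Jensen's inequality give
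$$F(A')\ge\Pi(\mathcal T)F(A)\exp[-\mathrm{tr}\{\bar\Omega(A'-A)\}/2],$$
which implies (13). It remains to check (14) and (15) for each $\Omega_G$ with $G\in\mathcal T$.

We have $(\mathbf e_i-\hat\theta_i)^Tu=D_i/(aW_i)$ and $na\,u_S^T\tilde A_S^{-1}u_S\le1$. Therefore
$$na\,u^T\Omega_Gu=\sum_i\frac{(b+n+s_i)J_i}{aW_iR_i}+O(q).$$
For $i>h$ we have $R_i=\{1+o(1)\}n$, so by (10) these terms sum to $\{1+o(1)\}qL/a$. For $i\le h$, (6) gives
$$\frac{J_i}{aW_iR_i}=\frac1{aW_i}-\frac1{aW_{i+1}}.$$
Since $aW_1=1$ and $W_{h+1}\ge ch$, the first $h$ terms contribute $\{1+o(1)\}n$. This proves (14).

By (7), $\|\hat\theta_i\|^2\le C(Q_i+J_i)/n$ and $\mathrm{tr}\,\tilde A_{S_i}^{-1}\le2s_i/n$. Thus $\Omega_G\preceq CI_q+\sum_i(C\hat\theta_i\hat\theta_i^T+\tilde A_{S_i}^{-1})$, and by (8) the sum has trace at most
$$C\sum_i\Big(\frac1{s_i+1}+\frac{s_i\log n}n\Big)\le\frac{Cq}{h_0}.\qquad∎$$

*Proof of Theorem 3.6(i).* For adequate $\gamma'$ we have $A_{\gamma'}\succeq Z^TZ$, and (1) for the empty graph gives
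$$\Phi(Z^TZ)\le\Phi(A_{\gamma'})\le\Phi_0+C\,\mathrm{tr}(A_{\gamma'}-Z^TZ)=\Phi_0+O_p(q\sqrt n).$$
Hence $\Phi(A_{\gamma'})=\Phi_0+o_p(q\lambda)$ by Lemma A.5.

For deficient $\gamma$, put
$$a=a_\gamma,\qquad\nu=(I_n-P_\gamma)\mu,\qquad\xi=E^T\nu/\|\nu\|,\qquad u=\beta+\xi/\sqrt{na}.$$
The vector $\xi$ is standard normal and $(a,u)$ is regular. Split $V$ into the span of $\nu$, the range of $P_\gamma$, and a remainder orthogonal to both, hence to $\mu$. Since $g\ge n$, this gives
$$A(a,u)\preceq A_\gamma\preceq A(a,u)+2E^TP_VE+C\beta\beta^T.$$

Let $\psi(a)=\Phi\{A(a,\beta)\}$ and apply Lemma A.6 at $(a,\beta)$. The resulting $\bar\Omega$ is independent of $P_VE$ and has trace $O(q)$. Thus $\xi^T\bar\Omega\xi=O_p(q)$ and $\mathrm{tr}(\bar\Omega E^TP_VE)=O_p(\rho q)$. By (14) and Cauchy–Schwarz, $\sqrt{na}\,\beta^T\bar\Omega\xi=O_p(\sqrt{qN})$. Monotonicity and (13) give
$$\Phi\{A(a,u)\}\le\Phi(A_\gamma)\le\psi(a)+O_p(\rho q+\sqrt{qN}).\tag{16}$$
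By Lemma A.5, both ends equal $\Phi_0+2\bar\beta q\lambda+o_p(q\lambda)$. Substitute in (2). ∎

*Proof of Theorem 3.6(ii).* Now $\rho$ is bounded, so the error in (16) is $o_p(N)$. For a matching lower bound, apply Lemma A.6 at $(a,u)$ with $A'=A(a,\beta)$. This gives, whp,
$$\psi(a)\le\Phi\{A(a,u)\}+C(N\,\xi^T\bar\Omega\xi)^{1/2}+\xi^T\bar\Omega\xi+1.$$

This time $\bar\Omega$ depends on $\xi$, but only through $u$. Given $(Z,u)$, the coordinates of $\xi$ are independent. Gaussian integration by parts, as in Tweedie's formula (Efron, 2011), gives
$$\mathbb E(\xi_i\mid u)=-(na)^{-1/2}\,\mathbb E\{\varrho'(\beta_i)/\varrho(\beta_i)\mid u\}.$$
By Condition 3.5, $\|\mathbb E(\xi\mid u)\|^2=O_p(q/n)$. Hence
$$\mathbb E(\xi^T\Psi\xi\mid Z,u)\le\mathrm{tr}\,\Psi\,\big\{\|\mathbb E(\xi\mid u)\|^2+\mathbb E(\|\xi\|_\infty^2\mid u)\big\}=O_p\Big\{\frac q{h_0}\Big(\frac qn+\log n\Big)\Big\}.$$
This is $o_p(q)$ because $\kappa<3/2$. By (15), $\xi^T\bar\Omega\xi=O_p(q)$. Together with (16), this shows that every deficient model satisfies
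$$\Phi(A_\gamma)=\psi(a_\gamma)+o_p(N).$$

It remains to compare values of $\psi$. For $a<a'$ in a compact subset of $(0,\infty)$, apply (13) and (14) at $(a,\beta)$ and at $(a',\beta)$:
$$(a'-a)\Big(\frac n{a'}+\frac{qL}{a'^2}\Big)-o_p(N)\le\psi(a')-\psi(a)\le(a'-a)\Big(\frac na+\frac{qL}{a^2}\Big)+o_p(N).$$
Sum these bounds over a partition of the interval between $a_{\gamma'}$ and $a_\gamma$ into $j$ equal parts. The upper and lower Riemann sums differ by $O(N/j)$. Letting $n\to\infty$ and then $j\to\infty$ gives
$$\psi(a_\gamma)-\psi(a_{\gamma'})=n\log\frac{a_\gamma}{a_{\gamma'}}+qL\Big(\frac1{a_{\gamma'}}-\frac1{a_\gamma}\Big)+o_p(N).$$
Substitution in (2) completes the proof. ∎

*Proof of Theorem 3.9.* The null model does not involve the covariates, so in Appendix 2 we may take $V$ to be the span of $\mu$. Then $A_0=A(a_0,u)$ exactly, with $u=Y^T\mu/\|\mu\|^2$. This pair is regular, and Lemma A.5 applies. ∎
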